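# Exact Bayesian MISE exponents of Pólya urn based density estimators: how large may the precision and the number of components be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dirichlet process mixture requires a precision $\alpha$, and the equally weighted mixture of Bhattacharya (2008) also requires a number of components $M$. Mukhopadhyay and Bhattacharya (2012) asked how these should grow with the sample size $n$, which model is better, and when each converges to a wrong density. We answer these questions for normal location mixtures with unknown bandwidth. For all polynomial growth rates we determine, up to logarithms, the worst-case posterior Hellinger risk over $\beta$-Hölder classes in dimension $d$. Both models are treated on the torus, and the Dirichlet process mixture also on $\mathbb R^d$.

Apart from an approximation error $M^{-2\beta/d}$, the parameters affect the rate only through $\kappa=\alpha M/(\alpha+M)$. If the prior mean of the density is free of the bandwidth, then $\kappa\le n$ adds $\kappa^{d/(d+2)}/n+(\kappa/n)^2$ to the minimax risk. With the usual fixed base measure it adds $\kappa/n$. Thus, for twice differentiable densities on the line, the base measure $N(0,1)$ tolerates $\alpha$ up to $n^{1/5}$, whereas $N(0,1-\sigma^2)$ tolerates $\alpha$ up to $n^{3/5}$. Both exponents are sharp. For priors of the first kind we also identify the density around which the posterior concentrates, including when it is inconsistent.

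## 1. Introduction

Mixtures over a Dirichlet process $DP(\alpha G)$ have been a standard tool of Bayesian density estimation since Lo (1984). When the data are sampled directly from the random measure, conjugacy shows that $\alpha$ is a prior sample size. In a mixture the data reach the random measure only through a kernel whose bandwidth is also being learnt, and conjugacy no longer tells us what $\alpha$ does.

### 1.1 Two models based on the Dirichlet process

Let $\phi_\sigma$ be the $N(0,\sigma^2I_d)$ density, wrapped if the sample space is a torus, and write $P_\sigma F=\phi_\sigma*F$. In both models $\sigma$ has a prior density $\pi$, the base measure $G_\sigma$ may depend on $\sigma$, and
$$Y_1,\dots,Y_n\mid F,\sigma\ \stackrel{iid}{\sim}\ f=P_\sigma F .$$

#### 1.1.1 The EW model

The common-bandwidth form of the model of Escobar and West (1995), henceforth EW, takes $F\mid\sigma\sim DP(\alpha G_\sigma)$. With $\theta_i$ the latent location of $Y_i$, its Pólya urn density estimator is
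$$\hat f=E(f\mid\theta_1,\dots,\theta_n,\sigma)=\frac{\alpha}{\alpha+n}P_\sigma G_\sigma+\frac1{\alpha+n}\sum_{i=1}^n\phi_\sigma(\cdot-\theta_i).$$

#### 1.1.2 The SB model

The model of Bhattacharya (2008), henceforth SB, takes
$$F=\frac1M\sum_{j=1}^M\delta_{\theta_j},\qquad \theta_j\mid Q\stackrel{iid}{\sim}Q,\qquad Q\mid\sigma\sim DP(\alpha G_\sigma).$$
Its density estimator is $\hat f=f$. We denote this law of $F$ by $U(\alpha,M,G_\sigma)$ and regard EW as the case $M=\infty$.

### 1.2 Discussion of earlier work

Mukhopadhyay and Bhattacharya (2012), henceforth MB, let $\alpha=n^\omega$ and $M=n^b$. They studied modified estimators, with a plug-in scale and a bandwidth prior depending on $n$. A comparison of upper bounds led them to favour SB with $\omega<b<1/2$. They also gave sufficient conditions for convergence to a wrong model. We take up their questions for the unmodified models and do not use their results.

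For fixed $\alpha$, nearly minimax rates are due to Ghosal and van der Vaart (2007) and Shen, Tokdar and Ghosal (2013). Kruijer, Rousseau and van der Vaart (2010) obtained such rates for finite mixtures. Ohn and Lin (2020) consider vanishing $\alpha$, and Ascolani (2026) studies the effect of a fixed $\alpha$ when the truth is a finite mixture. Inconsistency caused by a large total mass appears in Ishwaran and Zarepour (2002) for finite Dirichlet weights, and in Linero (2026) for the process without a kernel. The parametrization that makes the prior mean free of the bandwidth was proposed, on modelling grounds, by Griffin (2010).

The rate results above rest on the prior mass condition of Ghosal, Ghosh and van der Vaart (2000). For large $\alpha$, a small neighbourhood of a typical true density has prior mass at most $e^{-c\alpha}$; compare the large deviation principle of Ganesh and O'Connell (2000). That condition therefore cannot give a squared rate below $\alpha/n$. We know of no earlier result that passes this barrier for mixtures with unknown bandwidth, or that decides when the barrier is real.

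## 2. Overview of the contributions

The main result, Theorem 6.1, gives matching upper and lower bounds on the risk as a function of $(n,\alpha,M)$. The barrier is real for the usual prior, but not for Griffin's. For the latter, Theorem 5.2 locates the posterior around an explicit density $f_*$. Theorem 6.2 shows that a large precision forces the bandwidth down to $\kappa^{-1/(d+2)}$, however smooth the truth is. Sections 7 and 8 draw the consequences for the questions of MB.

The proofs rewrite the posterior exactly as that of a second, well-specified model with a tilted prior. In the tilted prior, two factors that are exponential in $\kappa$ cancel. To establish the cancellation we prove a small ball estimate for Pólya urns with the exact large deviation constant.

Sections 3 and 4 give the loss and the assumptions. The proofs are in the supplement, whose section numbers begin with "S-".

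## 3. Bayesian MISE

Let $\mathbb P$ and $\mathbb E$ refer to drawing $Y_1,\dots,Y_n$ independently from the true density $f_0$, and then drawing all parameters from the posterior. The expected Bayesian mean integrated squared error of MB is
$$MISE(f_0)=\mathbb E\int(\hat f-f_0)^2f_0 .$$
We work mainly with its analogue for root densities,
$$MISE_H(f_0)=\mathbb E\,h^2(\hat f,f_0),\qquad h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2 .$$
Theorem 6.3 transfers the result to $MISE$ in a range containing the choices recommended by MB.

Put $\ell=\log n$. The positive constants $c,C$ may change from line to line. They depend only on the fixed quantities of Section 4, and $n$ is always large. We write:

- $x\asymp y$ if $cy\le x\le Cy$;
- $x\preceq y$ if $x\le\ell^Cy$;
- $x\approx y$ if $x\preceq y\preceq x$.

A quantity is *negligible* if it is $O(n^{-B})$ for every $B$. An event is negligible if its $\mathbb P$-probability is.

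## 4. Assumptions on the models and on the true distribution

### 4.1 The sample space and the prior

There are two settings, each with a reference density $g$.

- **(T)** The sample space is $\mathbb R^d/\mathbb Z^d$, $g\equiv1$, and $M\le\infty$.
- **(E)** The sample space is $\mathbb R^d$, $g$ is the $N(0,I_d)$ density, and $M=\infty$.

Let $g_\sigma\equiv1$ in (T), and let $g_\sigma$ be the $N(0,(1-\sigma^2)I_d)$ density in (E). In both cases $P_\sigma g_\sigma=g$.

The prior is **centred** if $G_\sigma$ has density $g_\sigma$. It is **uncentred** if $G_\sigma$ has a fixed density $\bar g$, where $\bar g=g$ in (E), and $\bar g$ is non-constant in (T).

The bandwidth prior is supported on $(0,1/2]$, where
$$c\exp(-C\sigma^{-d})\le\pi(\sigma)\le C\exp(-c\sigma^{-d}).$$
A truncated gamma prior on $\sigma^{-d}$ is an example.

For an arbitrary fixed $A\ge1$, we assume $n^{-A}\le\alpha\le n^A$, and either $n^{1/A}\le M\le n^A$ or $M=\infty$. Define
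$$\kappa=\frac{\alpha M}{\alpha+M},\qquad \bar\kappa=\min(\kappa,n),\qquad \rho=\frac M{\alpha+M},\qquad \nu=\frac n{n+\kappa}.$$
For EW, $\kappa=\alpha$ and $\rho=1$. We call $\kappa$ the *effective precision*.

### 4.2 The true distribution

Fix $\beta>0$ and $L>1$, and let $j$ be the largest integer below $\beta$. Let $\|u\|_\beta$ be the maximum of the supremum norms of the derivatives of $u$ of order at most $j$, and of the $(\beta-j)$-Hölder constants of those of order $j$. The true density belongs to
$$\mathcal H=\mathcal H(\beta,L)=\Big\{f_0=u_0g:\ \int f_0=1,\ u_0\ge1/L,\ \|u_0\|_\beta\le L\Big\}.$$
For an uncentred prior in (T), we assume that $\bar g\in\mathcal H(\beta,L')$ for some $L'<L$. Finally, put
$$\Delta^2=\int(u_0-1)^2g,\qquad \delta_n^2=n^{-\frac{2\beta}{2\beta+d}}+M^{-\frac{2\beta}d},\qquad \epsilon_n^2=\delta_n^2+\frac{\bar\kappa^{d/(d+2)}}n .$$
Note that $\epsilon_n\le n^{-c}$ for every admissible $(\alpha,M)$.

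## 5. Convergence of the posterior under a centred prior

For $t>0$ define
$$J(t)=\begin{cases}Mt\log t-(Mt+\alpha)\log\dfrac{Mt+\alpha}{M+\alpha},&M<\infty,\\[2mm] \alpha(t-1-\log t),&M=\infty.\end{cases}$$
In both cases,
$$J(1)=J'(1)=0,\qquad J''(t)=\frac{\kappa}{t(\rho t+1-\rho)} .\tag{5.1}$$

**Lemma 5.1.** *For $f_0\in\mathcal H$ there are a unique $\lambda>0$ and a unique positive density $f_*=u_*g$ such that, pointwise,*
$$nu_0/u_*=J'(u_*)+\lambda .\tag{5.2}$$
*Moreover $L^{-2}\le u_*\le L^2$ and $\|u_*-1\|_\beta\le C\nu$. With $\psi=J'(u_*)$,*
$$Var_g(\psi)\asymp\kappa^2\nu^2\Delta^2,\qquad h(f_*,g)\asymp\nu\Delta,\qquad h(f_*,f_0)\asymp\bar\kappa\Delta/n .$$
*For EW, $f_*=(nf_0+\alpha g)/(n+\alpha)$.*

*Proof.* See Section S-1. ∎

**Theorem 5.2.** *Let the prior be centred. Uniformly in $f_0\in\mathcal H$, outside a negligible event,*
$$h(f,f_*)\preceq\epsilon_n,\qquad \sigma^{-d}\preceq n\epsilon_n^2,\qquad \kappa\nu^2\Delta^2\sigma^2\preceq n\epsilon_n^2 .$$
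*Consequently $\mathbb E\,h^2(\hat f,f_*)\preceq\epsilon_n^2$, and*
$$\big|MISE_H(f_0)^{1/2}-h(f_*,f_0)\big|\preceq\epsilon_n .\tag{5.3}$$

*Proof.* See Section S-4.2. The proof uses the exponential moment bounds of Section S-2 and the small ball estimates of Section S-3. ∎

*Remark 1:* In the centred EW model, $\alpha$ is therefore a prior sample size for the density itself. The posterior is located as if $\alpha$ observations from $g$ had been added to the data.

*Remark 2:* The theorem does not require $\kappa\le n$.

## 6. MISE bounds for the two models

### 6.1 The main result

**Theorem 6.1.** *In each of the settings (T) and (E),*
$$\sup_{f_0\in\mathcal H}MISE_H(f_0)\ \approx\ n^{-\frac{2\beta}{2\beta+d}}+M^{-\frac{2\beta}d}+\begin{cases}\dfrac{\bar\kappa^{d/(d+2)}}n+\Big(\dfrac{\bar\kappa}n\Big)^2&\text{for a centred prior},\\[3mm] \dfrac{\bar\kappa}n&\text{for an uncentred prior}.\end{cases}$$

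*Proof.* See Section S-4 for the upper bounds and Section S-5 for the lower bounds. ∎

*Remark 1:* The uncentred prior is defeated by very smooth densities, depending on $n$, that are close to $P_{\sigma_0}\bar g$ for some $\sigma_0$. Their low frequencies lock the bandwidth near $\sigma_0$. Finer features that the data could resolve are then smoothed away.

*Remark 2:* We do not determine the powers of $\log n$. Nor do we treat finite $M$ on $\mathbb R^d$, where equal weights also limit the fit in the tails.

### 6.2 A large precision forces undersmoothing

The term $\kappa^{d/(d+2)}/n$ is a variance, and it is present at every fixed truth other than $g$.

**Theorem 6.2.** *Let the prior be centred, with $\kappa\le n$ and $\kappa^{d/(d+2)}/n\ge\delta_n^2$. For every fixed $f_0\in\mathcal H\setminus\{g\}$, we have $\sigma\approx\kappa^{-1/(d+2)}$ outside a negligible event, and*
$$MISE_H(f_0)\approx\kappa^{d/(d+2)}/n+(\kappa/n)^2 .$$

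*Proof.* See Section S-5.1. ∎

*Remark 1:* A larger bandwidth requires a mixing distribution further from the base measure, at a cost of order $\kappa\sigma^2$ in log prior mass. A smaller bandwidth costs about $\sigma^{-d}$. The posterior balances these two costs.

*Remark 2:* In (T), let $f_0$ be a non-constant normal mixture with a fixed scale, and use centred EW with $\alpha=n^\omega$, $0<\omega\le1$. The theorem applies with $\beta$ and $L$ large. The posterior bandwidth then tends to zero, although the model is correctly specified.

### 6.3 The original Bayesian MISE

**Theorem 6.3.** *In setting (T), if $\beta\ge d/2$ and $\kappa\le\sqrt n$, then Theorem 6.1 holds with $MISE$ in place of $MISE_H$.*

*Proof.* See Section S-6. ∎

## 7. Comparison between EW and SB

By Theorem 6.1, in (T) and for either kind of prior,
$$\sup_{\mathcal H}MISE_H\big[SB(\alpha,M)\big]\ \approx\ \sup_{\mathcal H}MISE_H\big[EW(\kappa)\big]+M^{-2\beta/d}.$$
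If $M\ge\alpha$, then $\kappa\asymp\alpha$. In that case SB never has a better exponent than EW with the same $\alpha$, and it is worse when the last term dominates. This covers the region $\omega<b<1/2$. If $M$ is much smaller than $\alpha$, SB can be better, because $M$ caps an excessive precision. Lowering $\alpha$ to $\kappa$ in EW gives at least the same gain.

### 7.1 Asymptotic choice of $\alpha$ and $M$

Comparing the terms of Theorem 6.1 gives the following.

**Corollary 7.1.** *Let $\alpha\asymp n^\omega$ and $M\asymp n^b$, with $b=\infty$ for EW. Then $\sup_{\mathcal H}MISE_H\approx n^{-2\beta/(2\beta+d)}$ if and only if $b\ge d/(2\beta+d)$ and*
$$\min(\omega,b)\le\begin{cases}\dfrac{d+\min(\beta,2)}{2\beta+d}&\text{for a centred prior},\\[3mm]\dfrac d{2\beta+d}&\text{for an uncentred prior}.\end{cases}$$

In particular, a single choice has the optimal exponent for all $\beta$ exactly when $b\ge1$ and $\omega\le0$.

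## 8. Convergence to a wrong model

Lemma 5.1 and Theorem 5.2 immediately give the following.

**Corollary 8.1.** *Let the prior be centred, and fix $f_0\in\mathcal H\setminus\{g\}$.*

1. *$MISE_H(f_0)\to0$ if and only if $\min(\alpha,M)/n\to0$.*
2. *$\mathbb E\,h^2(\hat f,g)\to0$ if and only if $\min(\alpha,M)/n\to\infty$.*
3. *If $\min(\alpha,M)\asymp n$, then $\mathbb E\,h^2(\hat f,f_*)\to0$, and $f_*$ stays bounded away from both $f_0$ and $g$.*

*Remark 1:* The sufficient condition of MB for the collapse of their SB estimator includes $\omega>2b>2$. For the present model the exact condition is $\min(\omega,b)>1$.

---

# Supplementary Material

Write $\Pi$ for the prior of $(F,\sigma)$, $Gv=\int v\,dG$, and $\gamma=\min(\beta,1)$. In (E) put $\Omega=[-\ell,\ell]^d$ and $\Omega'=[-2\ell,2\ell]^d$. In (T) both sets are the whole torus.

We have $|\phi_\sigma(x+iy)|\le e^{|y|^2/(2\sigma^2)}\phi_\sigma(x)$. Hence, if $\sigma\ge s$, every $P_\sigma F$ is bounded by $Cs^{-d}$ on each complex polydisc of radius $s$ with a real centre. Cauchy's estimates give:

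**(A)** On a box with centre $x_0$ and sides at most $s/2$, $P_\sigma F$ is within $Cs^{-d}4^{-D}$ of its Taylor polynomial of degree $D$ in each variable. In the variable $(x-x_0)/s$, the coefficients are bounded by $Cs^{-d}$.

## S-1. Proof of Lemma 5.1

For $u,\lambda>0$, the function $t\mapsto nu/t-J'(t)$ decreases strictly from $+\infty$ to a negative limit. It therefore equals $\lambda$ at a unique point $T_\lambda(u)$, which lies between $1$ and $nu/\lambda$.

The integral $\int T_\lambda(u_0)g$ is continuous and strictly decreasing in $\lambda$. It is at least $1$ at $\lambda=n/L$ and at most $1$ at $\lambda=nL$. This gives existence, uniqueness and $L^{-2}\le u_*\le L^2$.

With $t=T_\lambda(u)$, implicit differentiation gives
$$T_\lambda'(u)=\nu\,\frac{1/t}{\nu u/t^2+(1-\nu)J''(t)/\kappa}.$$
By (5.1), the fraction is of order one and has uniformly bounded derivatives of every order in $(u,t)$ on the relevant range. Thus $T'_\lambda\asymp\nu$, and all higher derivatives are $O(\nu)$. Since $u_*$ has $g$-mean one, $\|u_*-1\|_\beta\le C\nu$.

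The formula $Var_g(v)=\frac12\iint(v(x)-v(y))^2g(x)g(y)\,dx\,dy$ now gives
$$Var_g(u_*)\asymp\nu^2\Delta^2,\qquad Var_g(\psi)\asymp\kappa^2\nu^2\Delta^2 .$$
All density ratios are bounded above and below. Hence $h^2(f_*,g)\asymp Var_g(u_*)$ and, by (5.2),
$$h^2(f_*,f_0)\asymp Var_{f_*}(u_0/u_*)\asymp Var_g(\psi)/n^2 .$$
Also $\kappa\nu\asymp\bar\kappa$. For EW, the stated formula solves (5.2) with $\lambda=n$. ∎

## S-2. Exponential moments under the prior

Let $J^*(y)=\sup_{t>0}\{ty-J(t)\}$.

**Lemma S-2.1.** *Let $F\sim U(\alpha,M,G)$, and let the function $y$ take values in a compact subset of the range of $J'$. Then*
$$Ee^{Fy}\le n^C\exp\{GJ^*(y)\}.$$
*Moreover, for any function with $|y|\le1$ and any $0<t\le1$,*
$$P(|Fy-Gy|>t)\le n^Ce^{-c\kappa t^2}.\tag{S.1}$$

*Proof.* We use the identity of Cifarelli and Regazzini (1990). If $Q\sim DP(\alpha G)$ and $w$ is bounded with $\sup w<1$, then
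$$E(1-Qw)^{-\alpha}=\exp\{-\alpha\,G\log(1-w)\}.$$

For $M=\infty$ we have $J^*(y)=-\alpha\log(1-y/\alpha)$ and $e^{Fy}\le(1-Fy/\alpha)^{-\alpha}$. The first claim follows.

For finite $M$ put $w=\rho e^{y/M}\in(0,1)$. Then
$$J^*(y)=-\alpha\log\frac{1-w}{1-\rho},\qquad \rho^MEe^{Fy}=E(Qw)^M .$$
Keeping one term of the binomial series of $(1-Qw)^{-\alpha}$ gives
$$\binom{\alpha+M-1}M\rho^M(1-\rho)^\alpha\,Ee^{Fy}\le\exp\{GJ^*(y)\}.$$
The factor on the left is at least $n^{-C}$, by Stirling's formula in the form
$$\log\Gamma(x)=x\log x-x+O(1+|\log x|),\qquad x>0.\tag{S.2}$$

Finally, (5.1) gives $J^*(z)\le z+Cz^2/\kappa$ for $|z|\le c\kappa$. Chernoff's bound yields (S.1). ∎

**Lemma S-2.2.** *For a centred prior, and $\psi$ as in Lemma 5.1,*
$$E_\Pi\Big[\exp\Big(\int\psi f\Big)\Bigm|\sigma\Big]\le n^C\exp\Big\{\int J^*(\psi)g-c\kappa\nu^2\Delta^2\sigma^2\Big\}.$$

*Proof.* Let $\theta\sim G_\sigma$ and $Y\mid\theta\sim\phi_\sigma(\cdot-\theta)$. Since the prior is centred, $Y\sim g$. We have $\int\psi f=F(P_\sigma\psi)$ and $P_\sigma\psi(\theta)=E[\psi(Y)\mid\theta]$.

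On the range of $\psi$ we have $(J^*)''\ge c/\kappa$. Therefore
$$G_\sigma J^*(P_\sigma\psi)\le\int J^*(\psi)g-\frac c\kappa\,E\,Var(\psi(Y)\mid\theta).$$
The squared maximal correlation of $(\theta,Y)$ is $e^{-4\pi^2\sigma^2}$ in (T), by Fourier expansion. It is $1-\sigma^2$ in (E), by Hermite expansion. Hence $E\,Var(\psi(Y)\mid\theta)\ge c\sigma^2Var_g(\psi)$. Now apply Lemmas 5.1 and S-2.1. ∎

## S-3. Small ball probabilities for Pólya urns

### S-3.1 Matching moments in one box

We need the probability that an urn sample is almost an exact quadrature rule. A related question for combinatorial designs was studied by Kuperberg, Lovett and Peled (2017), using different methods. We steer the atoms one at a time and pay in relative entropy, as in the control approach to large deviations (Dupuis and Ellis, 1997). The last atoms are placed by the following result.

**Kane's theorem** (Kane, 2015, Theorem 4). *Let $P$ be a Borel probability measure on a path-connected space. Let $V\ne\{0\}$ be a finite-dimensional space of bounded continuous functions of $P$-mean zero, and put $K_V=\sup_{p\in V\setminus\{0\}}\sup p/|\inf p|$. For every integer $R>(\dim V-1)(K_V+1)$ there are points $x_1,\dots,x_R$ with $\sum_ip(x_i)=0$ for all $p\in V$.*

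Let $G$ be a probability measure on a box, with a density whose supremum is at most $C_0$ times its infimum. Let $\mathcal P$ be the space of polynomials of degree at most $D$ in each variable. Let the vector $\Phi$ list an $L^2(G)$-orthonormal basis of $\{p\in\mathcal P:Gp=0\}$.

**Lemma S-3.1.** *There is $C=C(d,C_0)$ such that the following holds for large $D$. Suppose that $e^{-D}\le a\le e^D$, that $D^C\le m\le e^{5D}$ or $m=\infty$, and that $|z|\le D^{-C}$. Put $k=am/(a+m)$. If $F\sim U(a,m,G)$, then*
$$P\big(|F\Phi-z|\le e^{-D}\big)\ge\exp\{-D^C(1+k|z|^2)\}.$$

*Proof.* Put $\Lambda=C_0(D+1)^{2d}$ and $R=\lceil100\Lambda^2\rceil$. Expansion in Legendre polynomials gives $\|p\|_\infty^2\le\Lambda\,Gp^2$ on $\mathcal P$. In particular $|\Phi|^2\le\Lambda$ and $\dim\mathcal P\le\Lambda$.

Put $t_0=1/(2\sqrt\Lambda)$. For $|x|\le t_0$, the probability measure $G^x=(1+x\cdot\Phi)G$ satisfies
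$$G^x\ge G/2,\qquad G^x\Phi=x,\qquad KL(G^x\|G)\le|x|^2 .$$

Suppose first that $m<\infty$. The urn partitions its $m$ draws into blocks of equal values. Given the partition, these values are independent with law $G$. The numbers $c_j$ of blocks of size $j$ follow the formula of Ewens (1972):
$$\prod_{i=1}^m\frac i{a+i-1}\ \prod_j\frac{(a/j)^{c_j}}{c_j!}.\tag{S.3}$$

*Step 1: the weights.* Put
$$q=\min\{\lceil20Dm/k\rceil,\lfloor m/R\rfloor\},\qquad m'=m-Rq,\qquad S=\sum_{i\le m}\log(1+a/i).$$
Then $S\le\min\{a(1+\log m),\,m\log(1+a)\}\le12Dk$.

Consider the partition of $m'$ draws. Its expected number of blocks is at most $1+S$. We claim that, with probability at least $3/4$, no block has size above $q$.

If $q=\lfloor m/R\rfloor$, this holds because $m'<R\le q$. Otherwise $a\ge k\ge2$, and the expected number of blocks of size $j$ is
$$\frac aj\prod_{i=m'-j+1}^{m'}\frac i{a+i-1}\le ae^{-jk/(2m)}.$$
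The sum over $j>q$ is at most $ame^{-10D}\le e^{-4D}$, which proves the claim. So, with probability at least $1/2$, there are at most $4+4S$ blocks, all of size at most $q$.

Adding $R$ blocks of size $q$ is an injective map on configurations $(c_j)$. By (S.3), and because $\log(1+a/i)$ decreases in $i$, it multiplies probabilities by at least
$$e^{-RqS/m}(a/m^2)^R\ge e^{-D^C}.$$
Thus, with probability at least $e^{-D^C}$, $F$ has weights $w_1\le\dots\le w_K$ whose last $R$ members equal $w=q/m$, with $K\le R+4+4S$. Since $w\le\min(1/R,21D/k)$, we have $wK\le CD^2$. Condition on such weights.

*Step 2: steering the first $K-R$ locations.* For $0\le j\le K-R$ define
$$T_j=\sum_{i>j}w_i,\qquad z_j=\frac1{T_j}\Big(z-\sum_{i\le j}w_i\Phi(\theta_i)\Big).$$
Under a new law $\mathbb Q$, draw $\theta_j$ from $G^{z_{j-1}}$ until $|z_j|$ first exceeds $t_0$. After that time, draw from $G$ and freeze $z_j$. Before stopping,
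$$z_j-z_{j-1}=\frac{w_j}{T_j}\big(z_{j-1}-\Phi(\theta_j)\big),$$
so $(z_j)$ is a $\mathbb Q$-martingale.

Since $T_{j-1}\le2T_j$, we have $w_j^2/T_j^2\le2w(1/T_j-1/T_{j-1})$. Hence
$$E_{\mathbb Q}|z_j-z|^2\le2\Lambda w/T_j\le2\Lambda/R .$$
As $|z|\le t_0/2$, the probability of stopping is at most $32\Lambda^2/R<1/2$.

The weights are increasing, so $T_j\ge(K-j)/K$. The chain rule for relative entropy gives
$$KL(\mathbb Q\,\|\,G^{\otimes(K-R)})\le\sum_{j<K-R}E_{\mathbb Q}|z_j|^2\le K|z|^2+2\Lambda wK(1+\log K)\le D^C(1+k|z|^2).$$
For any event $\mathcal E$, $KL(\mathbb Q\|P)\ge\mathbb Q(\mathcal E)\log\{1/P(\mathcal E)\}-\log2$. So, under the original law, $|z_{K-R}|\le t_0$ with probability at least $\exp\{-D^C(1+k|z|^2)\}$.

*Step 3: the last $R$ locations.* Write $x=z_{K-R}$. If $p\in\mathcal P$ is nonnegative and $G^xp=1$, then $Gp\le2$. Thus $\|p\|^2_\infty\le\Lambda Gp^2\le2\Lambda\|p\|_\infty$.

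Kane's theorem therefore applies to $G^x$ with $K_V+1\le2\Lambda$. It gives points with $R^{-1}\sum_i\Phi(x_i)=x$. Placing the last $R$ atoms at these points would make $F\Phi=z$.

Rescale the box to the unit cube. By Markov's inequality for polynomials, $\Phi$ has Lipschitz constant at most $CD^2\sqrt\Lambda$. So $|F\Phi-z|\le e^{-D}/2$ whenever each of these atoms is within $e^{-2D}$ of its point. This has probability at least $e^{-CDR}$, which completes the finite case.

*Step 4: $m=\infty$.* Let $F'$ be the empirical measure of $\lfloor e^{5D}\rfloor$ draws from $F$. The finite case applies to $F'$ with accuracy $e^{-D}/2$. By Hoeffding's inequality,
$$P(|F'\Phi-F\Phi|>e^{-D}/2)\le\exp(-e^{2D}).$$
Since $k=a\le e^D$, this is less than half of the lower bound for $F'$. ∎

### S-3.2 The global estimate

**Lemma S-3.2.** *Let the prior be centred or uncentred, let $1/n\le\sigma\le1/\ell$, and write $G=G_\sigma$. Suppose that $c\le v\le C$, that $Gv=1$, and that $v$ has $\gamma$-Hölder constant at most $\tau\preceq1$ on $\Omega'$. There is $C_1$ such that, if $M\sigma^d\ge\ell^{C_1}$, the event*
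$$\mathcal B_v=\{|f-P_\sigma(vG)|\le n^{-2}g\ \text{ on }\Omega\}$$
*satisfies*
$$\log\Pi(\mathcal B_v\mid\sigma)\ge-GJ(v)-\ell^C(\sigma^{-d}+\kappa\tau^2\sigma^{2\gamma}).$$
*On $\mathcal B_v$, both $\int_{\Omega^c}f$ and $\|f-P_\sigma(vG)\|_1$ are at most $3n^{-2}$.*

The coefficient one in front of $GJ(v)$ is essential in Section S-4.2.

*Proof.* Let $D=\lceil\ell^3\rceil$ and $H=\lceil\ell^{C_2}/\sigma\rceil$, with $C_2$ large. Partition $\Omega'$ into $N\preceq\sigma^{-d}$ boxes $A_j$ with sides of order $1/H$. In (E), add the cell $A_0=(\Omega')^c$. Put
$$\pi_j=G(A_j),\qquad p_j=(vG)(A_j),\qquad a_j=\alpha\pi_j,\qquad m_j=Mp_j .$$
All $\pi_j$ and $p_j$ are at least $e^{-C\ell^2}$.

For finite $M$ we arrange that the $m_j$ are integers. Choose integers $m_j\in\{\lfloor M/H^d\rfloor,\lceil M/H^d\rceil\}$, indexed by $\{1,\dots,H\}^d$, with sum $M$. Cut the unit cube successively along each coordinate so that the pieces have the required $vG$-masses. The density of $vG$ is bounded above and below, so all sides are of order $1/H$.

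*The cell masses.* For finite $M$,
$$\Pi(F(A_j)=p_j\text{ for all }j\mid\sigma)=\prod_j\binom{a_j+m_j-1}{m_j}\Big/\binom{\alpha+M-1}M .$$
By (S.2), its logarithm is
$$-\sum_j\pi_jJ(p_j/\pi_j)+O(ND).$$
For $M=\infty$, the same expression is the logarithm of the Dirichlet density at $(p_j)$. That logarithm changes by $o(1)$ when the free coordinates move by at most $e^{-D}$. So the expression also bounds from below the log probability that $\sum_j|F(A_j)-p_j|\le2Ne^{-D}$. In both cases, Jensen's inequality gives $\sum_j\pi_jJ(p_j/\pi_j)\le GJ(v)$.

*Within the cells.* Given the masses, the normalized restrictions $F_j$ of $F$ are independent with laws $U(a_j,m_j,G_j)$, where $G_j=G(\cdot\mid A_j)$. On each box the density of $G_j$ has bounded ratio.

Let $P_j=(vG)(\cdot\mid A_j)$ and $z_j=P_j\Phi_j$, where $\Phi_j$ is the basis belonging to $G_j$. Bessel's inequality gives $|z_j|\le C\tau H^{-\gamma}$. Choosing $C_2$ and then $C_1$ large, we can apply Lemma S-3.1 in every box.

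Since $\sum_ja_jm_j/(a_j+m_j)\le\min(\alpha,M)\le2\kappa$, the conditional probability that $|F_j\Phi_j-z_j|\le e^{-D}$ in all boxes is at least
$$\exp\{-\ell^C(N+\kappa\tau^2\sigma^{2\gamma})\}.$$

*Conclusion.* On these events, apply (A) to $\theta\mapsto\phi_\sigma(y-\theta)$ in each box. For $y\in\Omega$, the cell $A_0$ contributes at most $n^de^{-\ell^4/2}$. We obtain
$$|f(y)-P_\sigma(vG)(y)|\le n^Ce^{-D}\le n^{-2}g(y).$$
The last assertion of the lemma holds because $P_\sigma(vG)$ has negligible mass outside $\Omega$. ∎

### S-3.3 Choice of the mixing density

The next construction is the iterated correction of Kruijer, Rousseau and van der Vaart (2010).

**Lemma S-3.3.** *Suppose that $c\le u\le C$, $\int ug=1$ and $\|u-1\|_\beta\le Ct$, where $n^{-C}\le t\le1$. Let $1/n\le\sigma\le n^{-c}$. Then there is $v$, bounded above and below by positive constants, with $G_\sigma v=1$ and*
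$$|P_\sigma(vG_\sigma)-ug|\preceq\sigma^\beta g\quad\text{on }\Omega .$$
*Its $\gamma$-Hölder constant on $\Omega'$ is $\preceq1$. For a centred prior this constant is $\preceq t$, and $|v-u|\preceq t\sigma^\gamma$ on $\Omega'$.*

*Proof.* Fix an integer $k>\beta$. Put $w_0=(u-1)g$ and $w=\sum_{i<k}(1-P_\sigma)^iw_0$. Then $\int w=0$ and
$$P_\sigma(g_\sigma+w)=ug-(1-P_\sigma)^kw_0 .$$
The operator $(1-P_\sigma)^i$ is convolution with a signed combination of the laws $N(0,j\sigma^2I_d)$, $j\le i$. It annihilates polynomials of degree below $2i$. Also
$$\frac{w_0(x+z)}{g(x)}=(u(x+z)-1)\,e^{-x\cdot z-|z|^2/2}$$
in (E), and the same holds without the exponential in (T).

For $x\in\Omega'$, subtract from this function of $z$ its Taylor polynomial of the largest degree below $\beta$. The remainder is at most $\ell^Ct|z|^\beta e^{C\ell|z|}$. The same is true with $\gamma$ in place of $\beta$. Integrating in $z$ gives, on $\Omega'$,
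$$|(1-P_\sigma)^kw_0|\preceq t\sigma^\beta g,\qquad |w-w_0|\preceq t\sigma^\gamma g .$$
The same formula, viewed as a function of $x$, shows that $w/g$ has $\gamma$-Hölder constant $\preceq t$ on $\Omega'$. Moreover $g_\sigma/g=1+O(\ell^2\sigma^2)$ in $C^1(\Omega')$.

On $\Omega'$, define $v$ as $g_\sigma+w$ divided by the density of $G_\sigma$. Put $v=1$ elsewhere, and normalize. The normalizing constant differs negligibly from one. The change made outside $\Omega'$ contributes a negligible multiple of $g$ on $\Omega$. All the assertions follow. ∎

## S-4. Proofs of the upper bounds

### S-4.1 An equivalent well-specified model

The measures $ff_0/f_*$ used below appear in the theory of misspecified posteriors of Kleijn and van der Vaart (2006). Here it is the prior that displaces the posterior from $f_0$ to $f_*$. The testing argument is that of Ghosal, Ghosh and van der Vaart (2000).

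**Lemma S-4.1.** *Let $f_0\in\mathcal H$, and let $f_1$ be a density such that $r=f_0/f_1\asymp1$. For a constant $Z>0$, define*
$$d\mu=Z\Big(\int_\Omega fr\Big)^nd\Pi .$$
*Suppose that $\ell/\sqrt n\le\eta\le1/\ell$, and that*

1. *$\mu(|f/f_1-1|\le\eta\text{ on }\Omega)\ge e^{-n\eta^2}$;*
2. *$\int\exp\{n\int_{\Omega^c}fr+c\sigma^{-d}\}\,d\mu\le e^{n\eta^2}$.*

*Then, for every set $W$ of pairs $(F,\sigma)$,*
$$\mathbb P(W)\le e^{Cn\eta^2}\mu(W)+\text{a negligible term}.\tag{S.4}$$
*Outside a negligible event, $\sigma^{-d}\le Cn\eta^2$ and $h(f,f_1)\preceq\eta$.*

*Proof.* All observations lie in $\Omega$ outside a negligible event, and we condition on this. Put $\tilde f=fr1_\Omega/\int_\Omega fr$, and define $\tilde f_1$ in the same way. The observations are then independent with density $\tilde f_1$, and the posterior is proportional to
$$\prod_i(\tilde f/\tilde f_1)(Y_i)\,d\mu .$$

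On the set in condition 1, $|\log(\tilde f/\tilde f_1)|\le C\eta$ and $KL(\tilde f_1\|\tilde f)\le C\eta^2$. By the inequalities of Jensen and Hoeffding, the normalizing constant is at least $e^{-Cn\eta^2}$, except with probability $e^{-n\eta^2}$. Fubini's theorem gives (S.4).

By (S.4) and condition 2, we may restrict attention to the set where
$$\sigma^{-d}\le Cn\eta^2,\qquad \int_{\Omega^c}f\le C\eta^2 .$$
Apply (A) with $D\asymp\ell$ and discretize the coefficients. The corresponding densities $\tilde f$ are then covered by $\exp(\ell^Cn\eta^2)$ balls of $L^1$-radius $1/n$.

A convex set of densities at Hellinger distance at least $t$ from $\tilde f_1$ can be tested against $\tilde f_1$ with both errors at most $e^{-nt^2/2}$ (Ghosal and van der Vaart, 2017, Appendix D). Take the maximum of these tests over the balls at distance at least $t=\ell^{C'}\eta$, with $C'$ large. Since $\mu$ has total mass at most $e^{n\eta^2}$, we get $h(\tilde f,\tilde f_1)\preceq\eta$ outside a negligible event.

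Multiplying densities by $1/r$ and renormalizing increases Hellinger distances by at most a constant factor. Restoring the mass outside $\Omega$ adds at most $C\eta$. Thus $h(f,f_1)\preceq\eta$. ∎

### S-4.2 Proof of Theorem 5.2

We apply Lemma S-4.1 with
$$f_1=f_*,\qquad \log Z=\int\psi f_*-\int J^*(\psi)g .$$
By (5.2), $nr=\psi+\lambda$. Hence, for every density $f$,
$$n\Big(\int_\Omega fr-1\Big)=\int\psi(f-f_*)-n\int_{\Omega^c}fr .\tag{S.5}$$
Combining $x^n\le e^{n(x-1)}$ with (S.5), Lemma S-2.2 and the upper bound on $\pi$ gives
$$\int\exp\Big\{n\int_{\Omega^c}fr+c\sigma^{-d}+c\kappa\nu^2\Delta^2\sigma^2\Big\}d\mu\le n^C.\tag{S.6}$$
This verifies condition 2 for any $\eta\ge\epsilon_n$.

For condition 1, put
$$N=\min\big\{M,\ \max(n^{d/(2\beta+d)},\bar\kappa^{d/(d+2)})\big\},\qquad s=\ell^{C_1}N^{-1/d}.$$
For each $\sigma\in[s,2s]$, take $v$ from Lemma S-3.3 with $u=u_*$ and $t=\nu$. On $\mathcal B_v$ we have $|f/f_*-1|\preceq s^\beta+n^{-2}$ on $\Omega$. Since $\log(1+x)\ge x-x^2$ for small $x$, (S.5) gives, on $\mathcal B_v$,
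$$n\log\int_\Omega fr\ge\int\psi\,\{P_\sigma(vG_\sigma)-f_*\}-\ell^C(1+ns^{2\beta}).$$
Lemma S-3.2 therefore yields
$$\log E_\Pi\Big[Z\Big(\int_\Omega fr\Big)^n1_{\mathcal B_v}\Bigm|\sigma\Big]\ge-\Xi-\ell^C\big(s^{-d}+ns^{2\beta}+\kappa\nu^2s^{2\gamma}\big),$$
where
$$\Xi=G_\sigma J(v)+\int J^*(\psi)g-\int\psi\,P_\sigma(vG_\sigma).$$

The three terms of $\Xi$ can each be of order $\kappa$, but they nearly cancel. Take $(\theta,Y)$ as in Lemma S-2.2, and write $V=v(\theta)$ and $X=u_*(Y)$. Since $\psi(Y)=J'(X)$,
$$\Xi=E\big[J(V)-J(X)-J'(X)(V-X)\big]\le C\kappa\,E(V-X)^2\preceq\kappa\nu^2s^{2\gamma}.$$
The last step uses Lemmas 5.1 and S-3.3, and the negligible probability of $\theta\notin\Omega'$.

Now $\kappa\nu^2\le\bar\kappa\le n$. Treating $\beta\ge1$ and $\beta<1$ separately gives $\kappa\nu^2s^{2\gamma}\le\bar\kappa s^2+ns^{2\beta}$. Because $M\ge\max(1,\kappa)$, we have $N\ge\bar\kappa^{d/(d+2)}$. It follows that
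$$s^{-d}+ns^{2\beta}+\bar\kappa s^2\preceq n\epsilon_n^2 .$$
Also $\Pi(s\le\sigma\le2s)\ge\exp(-Cs^{-d})$. So condition 1 holds with $\eta=\ell^C\epsilon_n$.

Lemma S-4.1 gives the first two bounds of the theorem. The third follows from (S.4) and (S.6). Convexity of $h^2$ gives the bound for $\hat f$, and Minkowski's inequality gives (5.3). ∎

### S-4.3 The upper bounds in Theorem 6.1

For a centred prior, combine (5.3) with Lemma 5.1.

For an uncentred prior, use Lemma S-4.1 with $f_1=f_0$ and $Z=1$. Condition 2 follows from $(\int_\Omega f)^n\le\exp(-n\int_{\Omega^c}f)$.

Take $s=\ell^{C_1}\min(M,n^{d/(2\beta+d)})^{-1/d}$. For $\sigma\in[s,2s]$, apply Lemma S-3.3 with $u=u_0$ and $t=1$, and then Lemma S-3.2. Since $G_\sigma J(v)\le C\kappa$, condition 1 holds with
$$\eta^2=\ell^C(\delta_n^2+\kappa/n).$$
If $\eta\le1/\ell$, the lemma and convexity give the result. Otherwise the result follows from $h^2\le2$. ∎

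## S-5. Proofs of the lower bounds

### S-5.1 Proof of Theorem 6.2

Here $\nu\ge1/2$ and $n\epsilon_n^2\asymp\kappa^{d/(d+2)}$. Theorem 5.2 gives $\sigma\approx\kappa^{-1/(d+2)}$ and the upper bound on the risk. It remains to show that
$$\epsilon_n^2\preceq MISE_H(f_0).\tag{S.7}$$
Indeed, (S.7), (5.3) and Lemma 5.1 then give $\kappa/n\preceq MISE_H(f_0)^{1/2}$.

*Step 1: conditioning.* Group the latent locations into clusters of equal values. Let cluster $j$ have location $\vartheta_j$, weight $w_j$ in $\hat f$, and $n_j\ge0$ observations allocated to it. In both models $\sum_jw_j\ge1/2$.

Condition on the data, on $\sigma$, on the allocations and on the pattern of ties. The $\vartheta_j$ are then independent, with densities proportional to
$$g_\sigma(\vartheta)\prod_{i\text{ in cluster }j}\phi_\sigma(Y_i-\vartheta).$$
The logarithm of this function has second derivative at least $-(n_j+1)/\sigma^2$ in the first coordinate. For the wrapped kernel, this holds because $\phi_\sigma(x)e^{|x|^2/(2\sigma^2)}$ is log-convex. Expanding at the mode shows that the density of the first coordinate, given the others, is at most $C\sqrt{n_j+1}/\sigma$.

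*Step 2: symmetrization.* Draw conditionally independent copies $\vartheta_j'$, and let $\hat f'$ be the resulting estimator. Put
$$S=\hat f+\hat f',\qquad D_j=\phi_\sigma(\cdot-\vartheta_j)-\phi_\sigma(\cdot-\vartheta_j').$$
Exchanging $\vartheta_j$ and $\vartheta'_j$ preserves $S$ and reverses the sign of $D_j$. The cross terms therefore vanish, and
$$8\,MISE_H(f_0)\ge\mathbb E\int\frac{(\hat f-\hat f')^2}S=\mathbb E\sum_jw_j^2\int\frac{D_j^2}S.\tag{S.8}$$

*Step 3: discarding clusters.* Let $B_j$ be the ball with centre $\vartheta_j$ and radius $\sigma$. Fix a small constant $t>0$. Call cluster $j$:

- *close* if $|\vartheta_j-\vartheta_j'|\le t\sigma/\sqrt{n_j+1}$;
- *heavy* if $\int_{B_j}S>4\|f_*\|_\infty|B_j|$;
- *good* if it is neither.

By Step 1, the close clusters have expected total weight at most $Ct$.

For a heavy cluster $j$, the total weight located in $B_j$ is at most
$$C\int_{B_j}S\le2C\int_{B_j}|S-2f_*| .$$
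Choose a maximal $\sigma$-separated set of heavy locations. The corresponding balls cover all heavy locations and have bounded overlap. So the heavy clusters have total weight at most $C\|S-2f_*\|_1$. This tends to zero in probability, by Theorem 5.2.

There are at most $n$ occupied clusters. In SB, given the allocations and the occupied components, the other components continue the Pólya urn. The expected number of unoccupied clusters is thus at most $1+\sum_{1\le i<M}\alpha/(\alpha+i)\le1+C\kappa\ell$.

Consequently, for small $t$, with probability at least $1/2$ we have
$$\sum_{j\text{ good}}w_j\ge\tfrac14,\qquad \sum_j(n_j+1)\le n\ell^2,\qquad \sigma\preceq\kappa^{-1/(d+2)}.$$

*Step 4: the good clusters.* We have
$$\int_{B_j}|D_j|\ge c\min(1,|\vartheta_j-\vartheta_j'|/\sigma).$$
In (E), rescale to $\sigma=1$. The integral is then a continuous function of the displacement that is positive away from zero, is of linear order at zero, and has a positive limit at infinity. Wrapping does not affect the bound as $\sigma\to0$.

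For a good cluster, the Cauchy–Schwarz inequality now gives
$$\int\frac{D_j^2}S\ge\frac{(\int_{B_j}|D_j|)^2}{\int_{B_j}S}\ge\frac{c\,\sigma^{-d}}{n_j+1}.$$
On the event of Step 3, a second application gives $\sum_{j\text{ good}}w_j^2/(n_j+1)\ge1/(16n\ell^2)$. Substitution in (S.8) proves (S.7). ∎

### S-5.2 The terms common to both priors

Write $\mathcal R=\sup_{\mathcal H}MISE_H$. Add to $g$ disjoint mean-zero bumps in the unit cube, with arbitrary signs. By the Varshamov–Gilbert bound, for small $t$ the class $\mathcal H$ contains $\exp(ct^{-d/\beta})$ densities with pairwise $L^1$ distances at least $4t$ and Kullback–Leibler divergences at most $Ct^2$ (Tsybakov, 2009, Chapter 2).

A posterior draw is a randomized estimator, and $\|f-f'\|_1\le2h(f,f')$. Fano's inequality therefore gives $\mathcal R\ge cn^{-2\beta/(2\beta+d)}$.

Now let $M<\infty$. A mixture with $M$ atoms puts half its mass on a set of volume at most $CM\sigma^d$. Hence, for a small $c_1>0$,
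$$\sigma<c_1M^{-1/d}\quad\Longrightarrow\quad\|f-f_0\|_1\ge\tfrac12\ \text{ for all }f_0\in\mathcal H.\tag{S.9}$$
Take $t=(M\ell^2)^{-\beta/d}$. Discretizing the locations and the bandwidth gives a $t/2$-net of the remaining mixtures with at most $e^{CM\ell}$ elements. The separated family has $e^{cM\ell^2}$ elements. One of them is therefore at distance more than $t$ from every SB density.

We have shown that $\delta_n^2\preceq\mathcal R$.

### S-5.3 The lower bound in Theorem 6.1 for a centred prior

Fix $f_0\in\mathcal H\setminus\{g\}$. If $\kappa>n$, then (5.3) and Lemma 5.1 give $\mathcal R\ge c$.

If $\kappa\le n$, then Section S-5.2 and Theorem 6.2 together give $\epsilon_n^2\preceq\mathcal R$. By (5.3) and Lemma 5.1, $\kappa/n\preceq\mathcal R^{1/2}+\epsilon_n\preceq\mathcal R^{1/2}$. ∎

### S-5.4 The lower bound in Theorem 6.1 for an uncentred prior

By Section S-5.2, we may assume $\bar\kappa\ge n^{d/(2\beta+d)}$. For a large constant $B$, put
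$$\sigma_0=\ell^{-2},\qquad \xi=2\pi\lceil\ell^3\rceil,\qquad t^2=\frac{\bar\kappa}{n\ell^B}.$$
In (E), let $0\le\chi\le1$ be smooth, equal to one on $[-1,1]^d$ and to zero outside $[-2,2]^d$. In (T), let $\chi\equiv1$. Define
$$f_0(x)=c_n\big\{g(x)+\chi(x/\ell)\,(P_{\sigma_0}\bar g-g)(x)\big\}+t\,g(x)\sin(\xi x_1).$$
The normalizing constant $c_n$ differs negligibly from one.

In (E), $P_{\sigma_0}\bar g/g\to1$ on $\Omega'$, together with all derivatives. In (T), $P_{\sigma_0}\bar g\in\mathcal H(\beta,L')$. For large $B$ we also have $t\xi^\beta\to0$. Thus $f_0\in\mathcal H$.

Apply Lemma S-3.2 with $v\equiv1$ and $\sigma\in[\sigma_0,\sigma_0+n^{-2}]$. With prior probability at least $e^{-\ell^C}$,
$$|f/f_0-1|\le Ct\ \text{ on }\Omega,\qquad \int_{\Omega^c}f\le3n^{-2}.$$
So Lemma S-4.1 applies with $f_1=f_0$, $Z=1$ and $\eta=Ct$. For large $B$, outside a negligible event,
$$\|f-P_{\sigma_0}\bar g\|_1\le\ell^Ct\le\ell^{-5}.\tag{S.10}$$

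Choose a fixed frequency $\zeta\neq0$, belonging to $2\pi\mathbb Z^d$ in (T), such that $a=\int e^{i\zeta\cdot x}\bar g(x)\,dx\ne0$. By (S.1), the event
$$\Big|\int e^{i\zeta\cdot x}dF(x)-a\Big|>\ell^{-5}$$
has prior probability at most $n^C\exp(-c\kappa\ell^{-10})$. For $B>10$, (S.4) shows that it is negligible.

Comparing Fourier coefficients in (S.10) now gives
$$\big|e^{-\sigma^2|\zeta|^2/2}-e^{-\sigma_0^2|\zeta|^2/2}\big|\le C\ell^{-5}.$$
Since $\sigma_0^2=\ell^{-4}$, we have $\sigma\ge\sigma_0/2$ outside a negligible event.

In both models $\hat f$ is a normal mixture with bandwidth $\sigma$. Outside the negligible event, therefore,
$$\Big|\int\hat f(x)\sin(\xi x_1)\,dx\Big|\le e^{-\sigma^2\xi^2/2}\le e^{-\ell^2}.$$
On the other hand, $\int f_0(x)\sin(\xi x_1)\,dx$ differs negligibly from $t/2$. Hence $\|\hat f-f_0\|_1\ge t/3$, and $\mathcal R\ge ct^2$. This completes the proof of Theorem 6.1. ∎

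## S-6. Proof of Theorem 6.3

In (T) we have $h^2(\hat f,f_0)\le L^2\int(\hat f-f_0)^2f_0$, which gives the lower bound.

For the upper bound it suffices, by convexity, to treat $f$. Let $r_n$ be the rate in Theorem 6.1. The hypotheses give $r_n\le C(n^{-1/2}+M^{-1})$. By Section S-4 and (S.9), outside a negligible event,
$$h^2(f,f_0)\preceq r_n,\qquad \sigma^{-d}\preceq\min(nr_n,M).$$
Hence $\sigma^{-d}h^2(f,f_0)\preceq1$.

For $|z|\le\sigma$ we have $f(y+z)+f(y-z)\ge2e^{-1/2}f(y)$. Therefore
$$f(y)\le C\sigma^{-d}\int_{|x-y|\le\sigma}f(x)\,dx\le C\{1+\sigma^{-d}h^2(f,f_0)\}\preceq1 .$$
It follows that $\int(f-f_0)^2f_0\preceq h^2(f,f_0)\preceq r_n$.

On the exceptional event, use $\int(f-f_0)^2f_0\le C\sigma^{-d}$. Since $f\ge c$ when $\sigma\ge1/4$, the integrated likelihood ratio is always at least $e^{-Cn}$. Thus $\mathbb P(\sigma^{-d}>x)\le Ce^{Cn-cx}$, and so $\mathbb E\sigma^{-2d}\le Cn^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes a negligible amount. ∎
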